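# LOWER BOUNDS FOR COMBINATIONS OF NEWTON'S AND THE MODIFIED NEWTON'S METHOD FROM EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a center-Lipschitz condition with Kantorovich parameter $h<\frac12$, a modified Newton step near the solution multiplies the error by at most about $q_0=1-\sqrt{1-2h}$, and a Newton step by at most about $\lambda_0=2q_0/(1-q_0)$. We show that in every Euclidean space of dimension at least two, a single differentiable map comes arbitrarily close to both rates from every nearby starting point other than the solution and for every ordering of the two kinds of steps, as long as the iterates stay near the solution. If $h>5/18$, the map can be chosen so that Newton's method converges from no point except the solution. The restrictions on the dimension and on $h$ in this last statement are necessary. The derivative of these maps is discontinuous at the solution. We also construct $C^\infty$ maps with a prescribed large Lipschitz constant $\ell$ for the derivative, for which the same lower bounds hold until the error is of order $1/\ell$. For $h>5/18$, the whole basin of Newton's method then has diameter $O(1/\ell)$.

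**MSC 2000.** 65H10, 65J15, 47H10, 49M15.

**Keywords.** Newton's method, modified Newton's method, center-Lipschitz condition, lower bound, basin of attraction, convex integration.

## 1. INTRODUCTION

We study how quickly a solution $x^*$ of the equation

$$F(x)=0 \tag{1}$$

can be approximated by Newton steps and modified Newton steps, that is, by the maps

$$N(x)=x-F'(x)^{-1}F(x),\qquad M(x)=x-F'(x_0)^{-1}F(x). \tag{2}$$

Here $F$ is a Fréchet-differentiable map between Banach spaces, and $x_0$ is a fixed base point at which the derivative is invertible. The hypotheses of interest are

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|,\qquad h=\ell_0\eta\le\tfrac12, \tag{3}$$

sometimes together with the Lipschitz condition

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\ell\|x-y\|. \tag{4}$$

Put

$$q_0=1-\sqrt{1-2h},\qquad \lambda_0=\frac{2q_0}{1-q_0}\quad(\lambda_0=\infty\text{ if }h=\tfrac12). \tag{5}$$

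Argyros [1] showed that (3) suffices for the convergence of the modified Newton's method. Assuming also (4), he proposed to iterate $M$ first and $N$ afterwards. For $h<\frac12$ his switch takes place after $\ln(\ell/\ell_0)/\ln(1/q_0)+O(1)$ steps.

The estimates behind this strategy concern the worst point at every step. One might therefore hope that, for each individual equation, a better starting point or a better ordering of the steps would do much better. Call $\{z_n\}$ a *mixed sequence* if $z_{n+1}\in\{M(z_n),N(z_n)\}$ for all $n$. The point $z_0$ is arbitrary, and all choices may be made with full knowledge of $F$.

We show that this hope fails already in the Euclidean plane. Given $a<q_0$ and $b<\lambda_0$, we construct one map satisfying (3) for which every mixed sequence near $x^*$, with $i$ modified steps and $j$ Newton steps, satisfies

$$\|z_{i+j}-x^*\|\ge c\,a^ib^j\,\|z_0-x^*\|.$$

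A global estimate holds with $\min\{b,1\}$ in place of $b$. For large $\ell/\ell_0$ there are also $C^\infty$ examples satisfying (4), for which these estimates hold until the error is of order $1/\ell$ (Theorem 4). So the strategy of [1] is optimal to leading order among all mixed sequences (Remark 6). The real line behaves differently: near a root around which the derivative does not vanish, some Newton sequences always terminate or converge superlinearly (Theorem 10).

Sufficient conditions for Newton's method involving $\ell_0$ were developed further in [2], [4]. Convergence from $x_0$ under (3) alone is known for small $h$ [6]. For instance, [3] gives a linearly convergent majorant when $h\le3-2\sqrt2$. These are upper bounds.

The closest counterexample that we know is Kummer's [9] (see also [8]). It is a Lipschitz function of one variable, differentiable at its regular zero, for which Newton's method alternates from almost all starting points. It has infinitely many corners, and Theorem 10 shows that no differentiable scalar function with nonvanishing derivative can fail from all starting points. The textbook example $x^{1/3}$ does fail from all nonzero points, but its derivative is unbounded. Oracle lower bounds for contractions, such as [7], cover more general algorithms. In those bounds the map is chosen after the method and its starting point, and the dimension grows with the number of steps.

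One step of our construction uses Gromov's one-dimensional convex integration [5]. We prove the version that is needed.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

We work in $\mathbf R^d$ with the Euclidean norm $|\cdot|$ and the associated operator norm $\|\cdot\|$. We write $\hat y=y/|y|$, denote coordinates by $y^1,\dots,y^d$, and let $U(x,r)$ be the open ball. "Smooth" means $C^\infty$.

Multiplying $F$ by $F'(x_0)^{-1}$ and rescaling, we may assume $F'(x_0)=I$ and $\ell_0=1$. Then $\ell$ stands for the ratio $\ell/\ell_0$. Let $\mathcal F_d(h)$ be the class of differentiable maps $F:\mathbf R^d\to\mathbf R^d$, with a base point $x_0$, such that

$$|F(x_0)|\le h,\qquad \|F'(x)-I\|\le|x-x_0|\quad\text{for all }x. \tag{6}$$

For this class the known results read as follows.

**THEOREM 1** ([1, Theorem 5, Remark 6, Proposition 8], [10]). *Let $0<h\le\frac12$ and $F\in\mathcal F_d(h)$. Then $F$ has exactly one zero $x^*$ in $\overline U(x_0,q_0)$, and $M^n(x_0)\to x^*$.*

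*Suppose also that $h<\frac12$ and that (4) holds with $\ell\ge1$. Then Newton's method converges to $x^*$ from every point of $U(x^*,2(1-q_0)/(3\ell))$. It converges from $M^n(x_0)$ for an index $n=\ln\ell/\ln(1/q_0)+O(1)$, where the bounded term depends only on $h$.*

**REMARK 2.** Let $\rho=|x^*-x_0|\le q_0$ and $e=|x-x^*|<1-\rho$. The mean value inequality and the identity

$$F'(x)(N(x)-x^*)=(F'(x)-I)(x-x^*)+M(x)-x^*$$

give the standard bounds

$$|M(x)-x^*|\le(\rho+e)\,e,\qquad |N(x)-x^*|\le\frac{2(\rho+e)}{1-\rho-e}\,e. \tag{7}$$

They hold in any Banach space. Hence neither $q_0$ nor $\lambda_0$ can be increased in Theorem 4 below. □

We shall construct the inverse $G=F^{-1}$. Define the linear operation

$$\Psi G(y)=G(y)-G'(y)y.$$

If $F'(x_0)=I$ and $x=G(y)$, then

$$M(x)=G(y)-y,\qquad N(x)=\Psi G(y). \tag{8}$$

The next proposition describes $G$ near the solution, and is proved in Section 3. It allows a Newton step to be unusually good. However, every such step lands in a set $S_0$, after which no unusually good step can occur for $m$ further steps of either kind.

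**PROPOSITION 3.** *Let $d\ge2$, $0<q<1$ and $\lambda=2q/(1-q)$. There are $C_0,\delta_0>0$, depending only on $d$ and $q$, with the following property. For every $\delta\in(0,\delta_0]$ and every integer $m\ge1$ there is $\varepsilon>0$ such that, for any numbers $\nu_k\in(0,\delta]$ $(k\in\mathbf Z)$, there exist a smooth injective map $g:\mathbf R^d\setminus\{0\}\to\mathbf R^d$ and sets $S_0\subseteq\dots\subseteq S_m$ satisfying the conditions below, where $r_k=e^{\varepsilon k}$.*

(P1) *For each $y$ there is $t\in[0,\lambda]$ with $\|g'(y)-I-t\hat y\hat y^T\|\le C_0\delta$.*

(P2) *$|g(y)-y|\le C_0\nu_k|y|$ for $r_k\le|y|\le r_{k+1}$, and $g(y)=(|y|/r_k)^\lambda y$ near the sphere $|y|=r_k$.*

(P3) *For each $y$, either $|\Psi g(y)|\ge(\lambda-C_0\delta)|g(y)|$, or else $\Psi g(y)\in S_0$ and $|\Psi g(y)|\ge\frac\delta2|g(y)|$.*

(P4) *If $x=g(y)\in S_i$ and $i<m$, then $\Psi g(y)=-\lambda x\in S_{i+1}$ and $x-(1+q)y\in S_{i+1}$.*

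(P5) *If $\nu_k=\delta$ for all $k$, then $g(e^\varepsilon y)=e^\varepsilon g(y)$.*

We can now prove the main result.

**THEOREM 4.** *Let $d\ge2$, $0<h\le\frac12$, $0<a<q_0$ and $0<b<\lambda_0$. There are constants $c,r\in(0,1]$ and $C\ge1$, depending only on $d,h,a,b$, such that for every $\ell\in[C,\infty]$ there is $F\in\mathcal F_d(h)$ with the following properties.*

(a) *$F$ is a bi-Lipschitz bijection of $\mathbf R^d$ and $\sup\|F'-I\|<q_0$, so all mixed sequences are well defined. If $\ell<\infty$, then $F$ is smooth and satisfies (4). If $\ell=\infty$, then $F$ is smooth outside $x^*$.*

(b) *Let $z_0,\dots,z_n$ be any mixed sequence with $z_0\ne x^*$, having $i$ modified steps and $j$ Newton steps. Suppose that $|z_k-x^*|\ge C/\ell$ for $k<n$, which is no restriction when $\ell=\infty$. Then*

$$|z_n-x^*|\ge c\,a^i\min\{b,1\}^j\min\{|z_0-x^*|,1\}. \tag{9}$$

*If also $|z_k-x^*|\le r$ for $k<n$, then*

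$$|z_n-x^*|\ge c\,a^ib^j\,|z_0-x^*|. \tag{10}$$

*Proof.* The solution will be $x^*=0$. Choose $q<q_0$ and $a',b'$ with

$$a<a'<q,\qquad b<b'<\lambda=\frac{2q}{1-q}.$$

*Step 1: the map far from the solution.* For small $\gamma>0$ put $\rho=q+3\gamma<q_0$. Let $\kappa$ be a mollification of $\min\{q,\max\{0,t+\rho-\gamma\}\}$ with a nonnegative kernel supported in $[-\gamma/2,\gamma/2]$. Then $\kappa$ is nondecreasing, vanishes near $(-\infty,-\rho]$, equals $q$ near $[0,\infty)$, and satisfies $\kappa(t)<t+\rho$ for $t>-\rho$. Set

$$f(t)=\int_0^t(1-\kappa(s))\,ds,\qquad F_*(x)=(f(x^1),x^2,\dots,x^d),\qquad G_*=F_*^{-1},\qquad x_0=-\rho e_1.$$

As $\gamma\to0$, we have $|f(-\rho)|\to q-q^2/2<q_0-q_0^2/2=h$. Fix $\gamma$ so that $|F_*(x_0)|\le h$. We also have

$$\|F_*'(x)-I\|=\kappa(x^1)<|x-x_0|\qquad(x\ne x_0). \tag{11}$$

Near $0$, $G_*(y)=W_*y$, where $W_*=I+\frac q{1-q}e_1e_1^T$.

Let $\mathcal W$ be the compact set of invertible matrices $W$ with $\|W^{-1}-I\|\le q$. It contains:

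- all the matrices $G_*'(y)$;
- the matrices $(I+t\hat y\hat y^T)/(1+q)$ with $0\le t\le\lambda$;
- the matrices $I+B$, where $B$ is normal with spectrum in $\Delta=\{w\in\mathbf C:|w|\le q|1+w|\}$.

The set $\Delta$ is the disc with diameter $[-\frac q{1+q},\frac q{1-q}]$. Every $W\in\mathcal W$ satisfies $Wv\cdot v\ge\frac{1-q}4|v|^2$.

In what follows, constants in $O(\delta)$ depend only on $d$ and $q$. We take $\delta$ sufficiently small in terms of $d,q,\rho,a',b'$. We then put $\omega=\min\{1,\delta/(2b')\}$ and choose $m$ with

$$\omega^{1/m}\ge\max\{a/a',\,b/b'\}. \tag{12}$$

*Step 2: the map near the solution.* If $\ell=\infty$, take $g$ from Proposition 3 with $\nu_k=\delta/(1+|k|)$. Put $\tilde g=g$, $\tilde g(0)=0$ and $r_*=0$. By (P2), $\tilde g$ is differentiable at $0$, with derivative $I$.

If $\ell<\infty$, take $\nu_k=\delta$, and let $r_*=r_k$ for an integer $k\le-1$ to be chosen in Step 4. Fix a smooth function $\vartheta:(-\infty,0]\to[1-\delta,1]$ with $0\le\vartheta'\le\lambda$, equal to $e^{\lambda\tau}$ near $\tau=0$ and constant for $\tau\le-1$. Put

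$$\tilde g(y)=g(y)\quad(|y|\ge r_*),\qquad \tilde g(y)=\vartheta\big(\ln(|y|/r_*)\big)\,y\quad(|y|\le r_*).$$

By (P2), this map is smooth on $\mathbf R^d$. By (P5), its second derivative is bounded by a constant times $1/r_*$.

In both cases define $G_1(y)=\tilde g(y/(1+q))$ for $|y|\le1+q$. Then $G_1'$ is within $O(\delta)$ of $\mathcal W$.

*Step 3: joining the two maps.* Let $J=\operatorname{diag}(1,1,-1,\dots,-1)$. We need a smooth matrix path $B(s)$, $0\le s\le1$, such that:

- $B(s)=(s-\frac q{1+q})I$ near $s=0$;
- $I+B(s)=W_*+(1-s)J$ near $s=1$;
- $B(s)$ and $B'(s)$ are invertible for $s<1$;
- $I+B(s)$ is within $2\delta$ of $\mathcal W$.

Take $B$ block diagonal. On the last $d-2$ coordinates it is a scalar which increases, with positive derivative, from $-\frac q{1+q}$ to $0$.

On the first two coordinates it begins as multiplication by a complex number. This number follows a regular curve that avoids $0$ and stays within $2\delta$ of $\Delta$. The curve leaves $-\frac q{1+q}$ to the right along the real axis, passes above $0$, and reaches $\frac q{1-q}+\delta$ along the real axis from the right. We continue smoothly with a real diagonal block whose two entries decrease, with negative derivatives, to $\frac q{1-q}$ and $0$ respectively. Choosing the stated parametrizations near the endpoints gives all four properties.

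Write $\tau=\ln(|y|/(1+q))$. Choose a smooth function $s:[0,\infty)\to[0,1)$ with $\dot s>0$, as follows. Near $\tau=0$ it equals $(e^{\lambda\tau}-1)/(1+q)$. It slows down during a short initial interval, on which $s\le\delta$, $\dot s\le\frac\lambda{1+q}+\delta$ and $B'(s)=I$. After that interval, $\dot s\max\|B'\|\le\delta$. For large $\tau$, we require $1-s=\alpha/|y|$ for some constant $\alpha>0$. Define

$$G_1(y)=y+B(s(\tau))y\qquad(|y|\ge1+q).$$

By (P2), this joins smoothly to the map of Step 2. Its derivative is $I+B+\dot sB'\hat y\hat y^T$, which is within $O(\delta)$ of $\mathcal W$. Moreover,

$$G_1(y)-y=By\ne0,\qquad \Psi G_1(y)=-\dot sB'y\ne0\qquad(|y|\ge1+q). \tag{13}$$

Fix $R_1\ge\max\{4,\alpha/\delta\}$ so that $G_1(y)=W_*y+\alpha J\hat y$ for $|y|\ge R_1/2$.

With $t=f^{-1}(y^1)$, we have

$$G_*(y)-y=(t-f(t))\,e_1,\qquad \Psi G_*(y)=\big(t-f(t)/f'(t)\big)\,e_1. \tag{14}$$

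Both coefficients have a nonnegative product with $y^1$. For the first, this follows from $\kappa\ge0$. The second is zero for $t\ge0$, and is nonpositive for $t<0$ because $f$ is concave. At $t=-\rho$ the two coefficients are equal and strictly negative.

Choose a smooth cutoff $\psi:\mathbf R\to[0,1]$, equal to $1$ near $f(-\rho)$ and supported in a compact interval of values of $y^1$ on which both coefficients are negative. For small $r>0$ set

$$G(y)=\begin{cases}rG_1(y/r),&|y|\le rR_1,\\[2pt] G_*(y)+r\alpha\,(1-\psi(y^1))\,J\hat y,&|y|\ge rR_1.\end{cases} \tag{15}$$

The two formulas agree near $|y|=rR_1$ when $r$ is small.

*Step 4: proof of (a).* For small $r$, the derivative $G'$ is everywhere within $O(\delta)$ of $\mathcal W$. Thus $G$ is Lipschitz and strongly monotone, with constants independent of $r$ and $r_*$. It is therefore a bi-Lipschitz bijection. Its inverse $F$ is differentiable, is smooth wherever the corresponding part of $G$ is, and satisfies $F(0)=0$. Also,

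$$\|F'-I\|\le q+O(\delta)\le\rho':=\tfrac12(q+\rho)<q_0.$$

This proves the second inequality of (6) outside $\overline U(x_0,\rho')$. That ball does not contain $0$, so (15) gives $F'-F_*'=O(r)$ on it. In addition, $F=F_*$ on a neighborhood of $x_0$ that does not depend on $r$. By (11) and compactness, (6) holds for all sufficiently small $r$, independently of $r_*$.

Fix such an $r$, also small enough for Step 5. In the smooth case, $\|F''\|\le C_1/r_*$ on $\mathbf R^d$, with $C_1\ge1$ independent of $r_*$. Put $C=e^\varepsilon C_1$. For finite $\ell\ge C$, take the least $k$ with $C_1/r_k\le\ell$. Then $k\le-1$, condition (4) holds, and $rr_*\le C/\ell$.

*Step 5: steps from distant points.* The map $G$ carries the sphere $|y|=(1+q)r$ onto the sphere $|x|=r$, and hence carries exterior onto exterior. We claim that

$$|M(x)|\ge c_1,\qquad |N(x)|\ge c_1\qquad(|x|\ge r), \tag{16}$$

where $c_1>0$ is independent of $\ell$.

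For $(1+q)r\le|y|\le rR_1$, this follows from (8), (13) and compactness.

For $|y|\ge rR_1$ and $y^1\notin\operatorname{supp}\psi$, the vectors $M(x)$ and $N(x)$ are obtained by adding $r\alpha J\hat y$ to the vectors in (14). By the sign property of (14), both have norm at least $r\alpha$.

For $y^1\in\operatorname{supp}\psi$, the vectors in (14) are bounded away from zero, and the added terms are uniformly $O(r)$. This proves (16) for small $r$.

*Step 6: steps from nearby points.* Let $\Omega=\{x\ne0:rr_*\le|x|\le r\}$. If $x\in\Omega$ and $y=F(x)/((1+q)r)$, then

$$x=rg(y),\qquad M(x)=r\big(g(y)-(1+q)y\big),\qquad N(x)=r\Psi g(y).$$

By (P2), $|M(x)|\ge(q-O(\delta))|x|\ge a'|x|$.

Call a Newton step from $x\in\Omega$ *exceptional* if $|N(x)|<b'|x|$. By (P3), an exceptional step lands in $rS_0$ and satisfies $|N(x)|\ge\omega b'|x|$. By (P4), none of the next $m$ steps is exceptional, provided they start in $\Omega$.

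Thus, if $z_0,\dots,z_{n-1}\in\Omega$, at most $1+n/m$ steps are exceptional. Using (12) and $n=i+j$, we obtain

$$|z_n|\ge\omega^{1+n/m}(a')^i(b')^j|z_0|\ge\omega\,a^ib^j|z_0|. \tag{17}$$

Neither $M$ nor $N$ vanishes on $\Omega\cup\{|x|\ge r\}$, so no term of a sequence as in (b) is zero. If all its terms before $z_n$ lie in $\Omega$, then (17) applies. Otherwise, let $k<n$ be the last index with $|z_k|>r$. Then $|z_{k+1}|\ge c_1$ by (16), and (17) applies to $z_{k+1},\dots,z_n$. Estimates (9) and (10) follow, with $c=\omega\min\{1,c_1\}$. □

**COROLLARY 5.** *Let $F$ be the map of Theorem 4, with $\ell<\infty$.*

(a) *If a mixed sequence with $z_0\ne x^*$ first enters $U(x^*,C/\ell)$ after $i$ modified steps and $j$ Newton steps, then*

$$i\ln\frac1a+j\max\Big\{\ln\frac1b,0\Big\}\ \ge\ \ln\big(\ell\min\{|z_0-x^*|,1\}\big)-\ln\frac Cc. \tag{18}$$

(b) *If $h>5/18$, one may take $b=1$. For this choice and $\ell\ge C/c$, every starting point from which Newton's method converges lies in $U(x^*,C/(c\ell))$.*

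*Proof.* Part (a) follows by taking logarithms in (9).

For (b), note that $\lambda_0>1$ is equivalent to $q_0>\frac13$, and hence to $h>\frac5{18}$. If $|z_0-x^*|\ge C/(c\ell)$, then (9) and induction show that all Newton iterates satisfy $|z_n-x^*|\ge C/\ell$. They cannot converge to another point, since $F'$ is bounded and any limit would be a zero of $F$. □

**REMARK 6.** Let $h<\frac12$. Since $\lambda_0>q_0$, we may take $b\ge a$ with $a$ arbitrarily close to $q_0$. By (18), every mixed sequence that starts at a fixed positive distance from $x^*$ needs at least $\ln\ell/\ln(1/a)-O(1)$ steps to reach $U(x^*,C/\ell)$. So no reordering of the steps, and no change of starting point at such a distance, improves the coefficient $1/\ln(1/q_0)$ in Theorem 1.

For $\frac5{18}<h<\frac12$, take $b=1$. That many *modified* steps are then needed, however many Newton steps are inserted. Also, the whole basin lies within a constant multiple of the ball in Theorem 1. Thus any predictor, deterministic or random, must itself reach accuracy $O(1/\ell)$ before Newton's method can take over. □

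**EXAMPLE 7.** The numerical case in [1, Example 9] has $h=0.4267$, so $q_0=0.617\ldots$ and $\lambda_0=3.22\ldots$. With this $h$, Theorem 4 applies with $a=0.61$ and $b=3.2$. It gives a differentiable map of the plane for which the modified Newton's method converges from every point, because $M$ is a contraction. Newton's method converges only when started at the solution.

For $h=0.1$, we have $q_0=0.105\ldots$ and $\lambda_0=0.236\ldots$. There is a differentiable map for which every modified Newton sequence has error $O(0.106^n)$, while every Newton sequence with $z_0\ne x^*$ has error at least a positive multiple of $0.236^n$.

## 3. LOCAL CONVERGENCE ANALYSIS

We first prove Proposition 3 and then turn to the real line. Fix $d,q,\lambda$ as in the proposition, and let $\delta\le1/25$. Put

$$\beta=\frac{2q}{1+q},\qquad K=\frac{(\lambda+1)(10+2\sqrt d)}\delta,$$

so that $\lambda=\beta/(1-\beta)$. For $0<\varepsilon\le1/K$ we use the coordinates

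$$x=e^{\varepsilon u}\theta,\qquad u\in\mathbf R,\quad|\theta|=1,$$

and the shells $A_k=\{k\le u\le k+1\}$.

A *web* is a family of graphs $u=\gamma(\theta)$ of smooth functions on the unit sphere, which includes all the spheres $u=k$, $k\in\mathbf Z$. We use the same symbol for a web and for the union of its graphs. It has *size at most $L$* if $|\nabla\gamma|\le L$ for every graph and each shell meets at most $L$ graphs.

Let $S_0$ be the web with graphs

$$u=k,\qquad u=k+K\theta^j\qquad(k\in\mathbf Z,\ 1\le j\le d).$$

It has size at most a number $L_0$ depending only on $d$ and $K$.

**LEMMA 8.** *Let $S$ be a web of size at most $L$, and let $\nu_k\in(0,1]$. There is a smooth function $R(u,\theta)$ such that*

$$R(k,\theta)=k,\qquad 0\le R_u\le1+\nu_k\ \text{ and }\ |R-u|\le\nu_k\ \text{ on }A_k. \tag{19}$$

*Moreover, $R_u=0$ near $S$, and $|\nabla_\theta R|\le8L^2$.*

*Proof.* Let $\chi_k:\mathbf R\to[0,1]$ be smooth, even and nondecreasing in $|t|$. Let it vanish near $0$ and equal $1$ for $|t|\ge\nu_k/(4L)$. On $A_k$ define

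$$Y(u,\theta)=\int_k^u\prod_\gamma\chi_k(t-\gamma(\theta))\,dt,\qquad R(u,\theta)=k+\frac{Y(u,\theta)}{Y(k+1,\theta)},$$

where the product is over the graphs that meet $A_k$.

We have $Y(k+1,\theta)\ge1-\nu_k/2\ge1/(1+\nu_k)$, which gives the bound on $R_u$. The bound on $R-u$ follows by integrating from both ends of the shell. Each $\chi_k$ has total variation $2$, so $|\nabla_\theta Y|\le2L^2$ and $|\nabla_\theta R|\le8L^2$. The product vanishes near $S$. In particular $R=k$ near $u=k$, so the pieces join smoothly. □

The next lemma supplies the loops used in convex integration.

**LEMMA 9.** *Let $\mu:\mathbf R^d\setminus\{0\}\to[-\lambda,\delta]$ be smooth. There is a smooth $\mathbf R^d$-valued function $p(x,s)$, defined for $x\notin S_0\cup\{0\}$, which is $1$-periodic with mean zero in $s$ and satisfies*

$$\mu(x)x+p(x,s)\in S_0,\qquad |\mu(x)x+p(x,s)|\ge\tfrac34\delta|x|,\qquad |p(x,s)|\le25\delta|x|. \tag{20}$$

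*Proof.* We first show that every continuous path $\sigma_0$ in $\mathbf R^d\setminus\{0\}$, defined on a compact interval, can be approximated by a smooth path $\sigma$ in $S_0$ with

$$|\sigma-\sigma_0|\le\frac{10}K|\sigma_0|. \tag{21}$$

Given $\theta$, choose $j$ with $|\theta^j|\le1/\sqrt2$, which is possible because $d\ge2$. Along the great circle from $\theta$ toward $e_j$, the $j$th coordinate increases at rate at least $\frac12$ for an arc length $4/K$. So $K\theta^j$ crosses a whole interval between consecutive integers. Over that subarc, a graph of $S_0$ joins the sphere $u=k$ to the sphere $u=k+1$. Hence $(k,\theta)$ and $(k+1,\theta)$ can be joined in $S_0\cap A_k$ within angular distance $4/K$ of $\theta$.

Subdivide $\sigma_0$ so that, on each piece, $u$ varies by less than $1$ and the angle by less than $1/K$. Round $u$ down at the nodes. Join consecutive nodes by a great-circle arc and at most one of the connections just described. Parametrize each smooth arc so that all derivatives vanish at its ends. The resulting path is smooth, and differs from $\sigma_0$ by at most $2$ in $u$ and $5/K$ in angle. This proves (21).

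Now let $V$ be a connected component of $\mathbf R^d\setminus(S_0\cup\{0\})$, and fix $z\in V$. On $V$, the coordinate $u$ varies by at most $1$, and each $K\theta^j$ by at most $2$. Therefore

$$|x-z|\le\frac{2+2\sqrt d}K|z|\le\frac\delta{\lambda+1}|z|\qquad(x\in V). \tag{22}$$

For each interval $[l\delta,(l+1)\delta]$, $l\in\mathbf Z$, that meets $[-\lambda-\delta,2\delta]$, put

$$Q_l=\overline U(l\delta z,20\delta|z|)\setminus U(0,2\delta|z|).$$

These sets are compact and path connected, and consecutive ones intersect. Choose a continuous path $\sigma_0$ which, on $[l\delta,(l+1)\delta]$, stays in $Q_l$ and passes within $\delta|z|$ of each point of $Q_l$. Since $|\sigma_0|\le(\lambda+1)|z|$, (21) gives a smooth path $\sigma$ in $S_0$ within $\delta|z|$ of $\sigma_0$. Thus

$$|\sigma(t)|\ge\delta|z|,\qquad |\sigma(t)-tz|\le22\delta|z|.$$

By (22), the function

$$w(x,t)=\sigma\big(\mu(x)+\delta\sin2\pi t\big)-\mu(x)x\qquad(x\in V)$$

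satisfies the three requirements in (20). It remains to make its mean zero by a change of parameter.

Let $e$ be a unit vector, and choose $l$ with $\mu(x)\in[l\delta,(l+1)\delta]$. The set $Q_l$ contains a point $l\delta z+te$ with $t\ge16\delta|z|$. Also, $|\mu(x)x-l\delta z|\le2\delta|z|$. It follows that $\max_t e\cdot w(x,t)>0$ for every $e$. Hence the function

$$Z_x(\xi)=\int_0^1\exp(\xi\cdot w(x,t))\,dt\qquad(\xi\in\mathbf R^d)$$

is coercive and has positive definite Hessian. Its minimizer $\xi(x)$ is smooth in $x$, by the implicit function theorem. Introduce the new parameter

$$s=\frac1{Z_x(\xi(x))}\int_0^t\exp(\xi(x)\cdot w(x,t'))\,dt',$$

and put $p(x,s)=w(x,t)$. This function is smooth and $1$-periodic in $s$. Its mean is $\nabla Z_x(\xi(x))/Z_x(\xi(x))=0$. □

*Proof of Proposition 3.* *Step 1: radial maps.* For $R$ satisfying (19), define

$$H(x)=e^{\phi(x)}x,\qquad \phi=\varepsilon\beta(R-u).$$

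In coordinates, $H(u,\theta)=((1-\beta)u+\beta R,\theta)$. So $H$ is a diffeomorphism that preserves each shell. The map $x\mapsto x-(1+q)H(x)$ has the form

$$(u,\theta)\longmapsto\big(u+\varepsilon^{-1}\ln q+\Gamma(R(u,\theta)-u),\,-\theta\big), \tag{23}$$

where

$$\Gamma(t)=\frac1\varepsilon\ln\frac{(1+q)e^{\varepsilon\beta t}-1}q.$$

For $|t|\le1$ we have $(1+q)e^{\varepsilon\beta t}-1\ge q-2q\varepsilon\ge q/2$. Hence $0<\Gamma'\le\beta(1+2/q)\le4$. Since $\Gamma(0)=0$, also $|\Gamma|\le4$.

*Step 2: the sets $S_i$.* We construct webs $S_i$ of size at most $L_i$, and functions $R^{(i)}$ with $R^{(i)}_u=0$ near $S_i$ and $|\nabla_\theta R^{(i)}|\le\Lambda_i$. Define $\nu_k'$ by $(1+\nu_k')^{m+1}=1+\nu_k$. Let $R^{(0)}$ be given by Lemma 8 for $S_0$ and $\nu'_k$, and put $\Lambda_0=8L_0^2$.

Given $S_i$ and $R^{(i)}$, let $S_{i+1}$ consist of the graphs of $S_i$, their images under $x\mapsto-\lambda x$, and their images under (23) with $R=R^{(i)}$. These images are again graphs. A graph of the second kind that meets a given shell comes from a graph meeting one of two specified shells. For the third kind, ten shells suffice. The new gradients are at most $L_i+4(L_i+\Lambda_i)$. We may therefore take

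$$L_{i+1}=13L_i+4\Lambda_i.$$

By compactness, there is $\nu_k''\in(0,\nu_k']$ such that $R^{(i)}(\cdot,\theta)$ is constant on $[u-\nu_k'',u+\nu_k'']$ whenever $(u,\theta)\in S_i\cap A_k$. Let $T$ be given by Lemma 8 for $S_{i+1}$ and $\nu_k''$, and set

$$R^{(i+1)}(u,\theta)=R^{(i)}(T(u,\theta),\theta).$$

Then $R^{(i+1)}_u=0$ near $S_{i+1}$, and $R^{(i+1)}=R^{(i)}$ on $S_i$. Also $R^{(i+1)}(k,\theta)=k$, and $0\le R_u^{(i+1)}\le(1+\nu_k')^{i+2}$ on $A_k$. So (19) holds for all these functions up to index $m$. We may take

$$\Lambda_{i+1}=\Lambda_i+16L_{i+1}^2.$$

The numbers $L_i$ and $\Lambda_i$ depend neither on $\varepsilon$ nor on the $\nu_k$. We can therefore fix

$$\varepsilon=\min\{1/K,\ \delta/\Lambda_m\}.$$

Use $R=R^{(m)}$ to define $H$. Since $R=R^{(i)}$ on $S_i$, we have

$$-\lambda x\in S_{i+1},\qquad x-(1+q)H(x)\in S_{i+1}\qquad(x\in S_i,\ i<m). \tag{24}$$

Put $v=\beta(R_u-1)\in[-\beta,\delta]$. Then

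$$H'(x)=e^\phi\big(I+v\,\theta\theta^T+\theta(\nabla_\theta\phi)^T\big),$$

where $|\nabla_\theta\phi|\le\delta$ and $|\phi|\le\nu_k$ on $A_k$. Near $|x|=r_k$, we have $H(x)=(|x|/r_k)^{-\beta}x$. So $g_0=H^{-1}$ satisfies (P1) and (P2), with constants depending only on $q$.

Since $H'(x)x=(1+v)H(x)$, we also have

$$\Psi g_0(H(x))=\mu(x)x,\qquad \mu=\frac v{1+v}\in[-\lambda,\delta], \tag{25}$$

and $\mu=-\lambda$ near $S_m$.

*Step 3: sending the good steps into $S_0$.* Take $p$ from Lemma 9 for this $\mu$, and work in one shell $A_k$. The closure of $\{x\in A_k:\mu(x)\ne-\lambda\}$ is a compact subset of the open set $A_k\setminus S_m$. Choose a smooth cutoff $\zeta$, with values in $[0,1]$ and compact support in $H(A_k\setminus S_m)$, which equals $1$ on an open neighborhood $O$ of the image of that compact set under $H$.

Put $P(y,s)=\zeta(y)p(g_0(y),s)$, extended by zero. For a large integer $n$, define on $A_k$

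$$E_n(y)=-|y|\int_{r_k}^{|y|}P(t\hat y,nt)\,\frac{dt}{t^2},\qquad g=g_0+\zeta E_n.$$

Differentiation along rays gives the exact identity

$$\Psi E_n(y)=P(y,n|y|). \tag{26}$$

Since $P$ has mean zero in $s$, it has a smooth periodic primitive in $s$. One integration by parts shows that $E_n$ and its first angular derivatives are $O(1/n)$ on $A_k$. By (26), its radial derivative is $(E_n-P(y,n|y|))/|y|$. Using (20), we can thus choose $n=n(k)$ so large that

$$|\zeta E_n|\le\nu_k|y|,\qquad \|(\zeta E_n)'\|\le30\delta. \tag{27}$$

We have $g=g_0$ near $H(S_m)$, which includes all the spheres $|y|=r_k$. So the pieces form a smooth map, and (27) preserves (P1) and (P2). For small $\delta$, the symmetric part of $g'$ is at least $\frac12I$. Integrating along segments that avoid $0$, and using continuity for the remaining segments, shows that $g$ is strongly monotone. In particular, it is injective.

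If $x=g(y)\in S_i$, injectivity gives $y=H(x)$. Then (24) and (25) give (P4).

To prove (P3), let $y\in A_k$ and $x=g_0(y)$. If $y\in O$, then (25) and (26) give

$$\Psi g(y)=\mu(x)x+p(x,n|y|).$$

By (20), this point lies in $S_0$ and has norm at least $\frac34\delta|x|\ge\frac12\delta|g(y)|$. If $y\notin O$, then $\mu(x)=-\lambda$, and (27) gives $|\Psi g(y)+\lambda x|=O(\delta)|x|$. This is the first alternative in (P3). None of the constants in these bounds depends on $m$.

Finally, suppose $\nu_k=\delta$ for all $k$. The web $S_0$ is invariant under $u\mapsto u+1$. Making the same choices in every shell in Step 2 preserves this invariance for all $S_i$ and all $R^{(i)}-u$. We then perform Step 3 in $A_0$ and transport it to the other shells by dilation. This gives (P5). □

On the real line there is no such construction, even when the derivative is allowed to be discontinuous everywhere that it can be.

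**THEOREM 10.** *Let $F$ be a real function, differentiable with $F'\ne0$ on a neighborhood of a zero $x^*\in\mathbf R$. Every neighborhood of $x^*$ contains a Newton sequence with $z_0\ne x^*$ which either reaches $x^*$ in one step or converges to $x^*$ Q-superlinearly.*

*Proof.* Let $x^*=0$, and work on an arbitrarily small interval $[-r,r]$. By Darboux's theorem we may assume $F'>0$ there. Suppose that $N(x)\ne0$ for $0<|x|\le r$, since otherwise we are done.

For $x\ne0$, the function $\varphi_z(x)=(x-z)/F(x)$ satisfies

$$\varphi_z'(x)=\frac{F'(x)}{F(x)^2}\,(z-N(x)). \tag{28}$$

Apply Darboux's theorem to $\varphi_0$. On each side $I_\varsigma=\{0<\varsigma x\le r\}$, $\varsigma=\pm1$, the function $N$ has a constant sign $\pi(\varsigma)$. On that side,

$$w(x)=-\varsigma\pi(\varsigma)\big(\varphi_0(x)-1/F'(0)\big)$$

is positive, increases strictly with $|x|$, and tends to $0$ as $x\to0$.

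If $z\ne0$ has sign $\pi(\varsigma)$, call $x\in I_\varsigma$ a *predecessor* of $z$ when it minimizes over $I_\varsigma$ the function

$$w(x)+\frac{|z|}{|F(x)|}=-\varsigma\pi(\varsigma)\big(\varphi_z(x)-1/F'(0)\big).$$

A minimizer exists, because this function tends to infinity at $0$. The minimum value tends to $0$ as $z\to0$. Hence, uniformly over predecessors,

$$x\to0\quad\text{and}\quad|z|/|x|\to0\qquad\text{as }z\to0. \tag{29}$$

Choose $r'>0$ so that $|z|\le r'$ implies $2|z|\le|x|<r$ for every predecessor $x$ of $z$. The minimum is then interior, and $N(x)=z$ by (28). By continuity, the predecessor relation is preserved under limits in which both coordinates remain nonzero.

Let $\Sigma\subseteq\{-1,1\}$ be a cycle of $\pi$. Every point with sign in $\Sigma$ has a predecessor with sign in $\Sigma$. Start from a sequence of such points tending to $0$. From the $m$th point, take successive predecessors until the modulus first exceeds $r'$. Reading backwards gives chains $z_0^{(m)},\dots,z^{(m)}_{n_m}$ in which each term is a predecessor of the next, and

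$$r'<|z_0^{(m)}|<r,\qquad |z_n^{(m)}|\le r'\ \ (n\ge1),\qquad z_{n_m}^{(m)}\to0.$$

By (29) and induction on $n$, the numbers $|z_n^{(m)}|$, where defined, have a positive lower bound depending only on $n$. Hence $n_m\to\infty$. A diagonal subsequence gives an infinite chain of nonzero points $z_n$, with $|z_n|\le r'$ for $n\ge1$. It satisfies $N(z_n)=z_{n+1}$ and $|z_{n+1}|\le|z_n|/2$. Now (29) gives $|z_{n+1}|/|z_n|\to0$. □

**COROLLARY 11.** *Let $d\ge1$ and $0<h\le\frac12$. The class $\mathcal F_d(h)$ contains a map for which Newton's method converges to $x^*$ from no starting point other than $x^*$ if and only if $d\ge2$ and $h>5/18$.*

*Proof.* Sufficiency follows from (9) with $\ell=\infty$ and $b=1$.

For necessity, let $F\in\mathcal F_d(h)$ and $\rho=|x^*-x_0|\le q_0$. Suppose first that $\rho<q_0$. If $d=1$, then $F'\ne0$ near $x^*$, and Theorem 10 applies. If $h\le\frac5{18}$, then $\rho<\frac13$, and (7) gives convergence from a neighborhood of $x^*$.

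Suppose now that $\rho=q_0$. Take $x_0=0$, and write $x^*=q_0e$ with $|e|=1$. For $0\le t\le q_0$,

$$q_0e=M(0)+[M(te)-M(0)]+[M(q_0e)-M(te)].$$

By (6), the three terms have norms at most $h$, $t^2/2$ and $(q_0^2-t^2)/2$. These bounds add up to $q_0$. So equality holds in the triangle inequality, and $F(te)=(t-h-t^2/2)e$. Newton's method from $x_0$ is therefore the scalar Newton iteration for this concave quadratic, which increases to $q_0$. □

## 4. CONCLUSION

The elementary one-step bounds (7) cannot be improved by choosing the starting point or the order of the steps. In every Euclidean dimension $d\ge2$, one map approaches both rates for all mixed sequences at once. Under the Lipschitz condition (4), this remains true until the error is of order $1/\ell$. For $h<\frac12$, the number of preliminary steps prescribed in [1] is therefore optimal to leading order in $\ell/\ell_0$ among all mixed sequences. For $\frac5{18}<h<\frac12$, the classical convergence ball can have the same diameter, up to a constant factor, as the entire basin of Newton's method.

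These results concern the undamped steps (2). They make no claim about line searches, about other ways of updating the derivative, or about maps that are required to be gradients.

## REFERENCES

[1] ARGYROS, I.K., *Approximating solutions of equations using Newton's method with a modified Newton's method iterate as a starting point*, Rev. Anal. Numér. Théor. Approx., **36**, no. 2, pp. 123–138, 2007.

[2] ARGYROS, I.K. and HILOUT, S., *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28**, pp. 364–387, 2012.

[3] DUBIN, A., *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543, 2015.

[4] EZQUERRO, J.A. and HERNÁNDEZ-VERÓN, M.A., *Enlarging the domain of starting points for Newton's method under center conditions on the first Fréchet-derivative*, J. Complexity, **33**, pp. 89–106, 2016.

[5] GROMOV, M., *Partial Differential Relations*, Springer, Berlin, 1986.

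[6] GUTIÉRREZ, J.M. and HERNÁNDEZ, M.A., *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal., **20**, pp. 521–532, 2000.

[7] JANG, U. and RYU, E.K., *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[8] KLATTE, D. and KUMMER, B., *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[9] KUMMER, B., *Newton's method for non-differentiable functions*, in: Advances in Mathematical Optimization (J. Guddat et al., eds.), Akademie-Verlag, Berlin, pp. 114–125, 1988.

[10] RHEINBOLDT, W.C., *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ., **3**, pp. 129–142, 1977.
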